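\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}

\begin{document}

\title{Removing small noise from high-frequency data:\\ a filter and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast microstructure noise must vanish for noisy prices to be as informative as noise-free ones. We observe $n$ equidistant prices with i.i.d.\ Gaussian noise of known variance $\zeta n^{-1-2q}$. The parameter consists of a bounded, nondegenerate $\alpha$-H\"older volatility path and a jump path of bounded $h$-variation, where $0<\alpha\le1$ and $0<h<2$. The Le Cam distance between the noisy and the noise-free experiment has exact order
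\[
\min\Big\{1,\ n^{-2q}\big(n^{1/(2\alpha+1)}+n^{h/2}(\log n)^{1-h/2}\big)^{1/2}\Big\}.
\]
Thus the noise can be removed if and only if $q>\max\{1/(8\alpha+4),\,h/8\}$, and below this threshold the distance tends to one. The upper bound is attained by an on-line filter which does not use $\alpha$ or $h$. Above the threshold and without leverage, bipower variation and co-jump tests computed from its output behave as if there were no noise. Two examples show why the restrictions are needed. In one stochastic volatility model, the threshold for the joint law of prices and volatility is $1/8$ without leverage and $1/4$ for every correlation $0<|\rho|<1$. It is also $1/4$ for constant volatility when the noise variance is known only up to a factor of two.
\end{abstract}

\section{Introduction}

Many tools of high-frequency econometrics, such as bipower variation (BPV, \citealp{BS04}) and the co-jump test of \cite{JT09}, were designed for prices that are observed exactly. Recorded prices contain market microstructure noise. When its variance is fixed, other methods are needed and the attainable rates are slower \citep{GJ01,ZMA05}. Between these two cases lies the \emph{small noise} model
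\begin{equation}\label{model}
Y_i=X_{i/n}+\epsilon_n v_i,\quad i=1,\dots,n,\qquad \eta:=n\epsilon_n^2=\zeta n^{-2q},
\end{equation}
where $X$ is the latent log-price and the $v_i$ are i.i.d.\ standard normal. \cite{K16} studies this model for It\^o semimartingales. His Proposition 2 states that the central limit theorem for BPV is unaffected when $q>1/2$. For $q=0$ he finds additional variance terms in the limit law of the co-jump statistic. We ask how far the condition $q>1/2$ can be lowered if \emph{all} of the noise-free theory is to be kept, and the data may first be processed in any way.

Our first aim is to show that processing helps. Without leverage, the threshold for raw prices is $q=1/4$, by an elementary computation. Now let the volatility be bounded, nondegenerate and of regularity $\alpha$, let the jumps have activity $h$, and let $\eta$ be known. We construct a filter whose output is within total variation distance $O(\eta\sqrt{D_n})$ of the noise-free prices, jointly with the volatility and jump paths, where
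\begin{equation}\label{Dn}
D_n=n^{1/(2\alpha+1)}+n^{h/2}(\log n)^{1-h/2}.
\end{equation}
This distance tends to zero when
\begin{equation}\label{qstar}
q>q^*:=\max\Big\{\frac1{8\alpha+4},\ \frac h8\Big\}.
\end{equation}
We always have $q^*<1/4$. For diffusive volatility and jumps of finite variation, $q^*=1/8$.

Our second aim is to show that nothing better is possible. Over the corresponding class of paths, every transformation of the data, randomized or not, has worst-case error of order at least $1\wedge\eta\sqrt{D_n}$. For $q<q^*$ this error tends to one. We also show that the gain over $1/4$ can be lost completely if there is leverage or if $\eta$ is unknown.

The closest results for model \eqref{model} are the following. \cite{GJ01} treat parametric volatility without jumps, and show that the Fisher information is unchanged in the limit whenever $\eta\to0$. Our lower bound shows that this condition is far from sufficient for equivalence in the nonparametric model. \cite{R11} compares the noisy experiment with a Gaussian shift, for fixed noise variance and no jumps. We know of no earlier result on the distance between the noisy and the noise-free nonparametric experiments. For i.i.d.\ samples, the related question of the value of additional observations goes back to \cite{LC74}, \cite{M86} and \cite{LZ07}. Distances of the form ``relative loss of information times the square root of an effective dimension'' appear in \cite{RS18} and \cite{AGHSV22}. The sparse Gaussian example of the latter paper is the i.i.d.\ counterpart of the second term in \eqref{Dn}.

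The filter combines exponential smoothing \citep{Mu60} with the clipping used in robust Kalman filters \citep{MM77}. Its gain is estimated from cosines of returns, as in \cite{TT12}, with windows aggregated by exponential weights \citep{CL06}. Its analysis uses the Gaussian change of variables formula of \cite{Ra74}. The lower bounds combine a form of de Bruijn's identity \citep{S59} with an information density argument in the style of \cite{VH94}.

Section 2 fixes the setting. Section 3 treats raw and filtered prices, Section 4 gives the matching lower bound, and Section 5 contains the two examples. Section 6 concludes. All proofs are in Appendix A.

\section{Setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\Law$ for the law of a random element, and $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$. Fix $d\ge1$ and $0<\lc<\uc$. Let $\mathcal C$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\lc,\uc]$. The latent log-price is
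\[
X_t=J_t+\int_0^t c(s)^{1/2}\,dW_s,\qquad 0\le t\le1,
\]
where $W$ is a $d$-dimensional Brownian motion and $J$ collects the drift and the jumps. We observe $\mathbf Y=(Y_i)_{i=1}^n$ from \eqref{model}. We put $Y_0=0$ and $\mathbf X=(X_{i/n})_{i=1}^n$.

\begin{assumption}
The path $c$ is measurable with values in $\mathcal C$, and $J$ is c\`adl\`ag with $J_0=0$. The pair $\theta=(c,J)$ is deterministic, or random and independent of $W$.
\end{assumption}

\begin{assumption}
The $v_i$ are i.i.d.\ $N(0,I_d)$ and independent of $(\theta,W)$. The number $\eta=n\epsilon_n^2>0$ is known.
\end{assumption}

\begin{assumption}
For some $\alpha\in(0,1]$, $h\in(0,2)$ and $L>0$, the following hold.
\begin{itemize}
\item[(a)] $E\|c(t)-c(s)\|^2\le L^2|t-s|^{2\alpha}$ for all $s,t$.
\item[(b)] $J_t=\int_0^tb_s\,ds+J'_t$, where $|b_s|\le L$ and one of the following holds.
\begin{itemize}
\item[(b1)] $\sum_k|J'_{t_k}-J'_{t_{k-1}}|^h\le L$ for every partition $(t_k)$ of $[0,1]$.
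\item[(b2)] $J'_t=\int_0^t\!\int\Xi(s,x)\{\mathfrak p(ds,dx)-ds\,\lambda(dx)\}$, where $\mathfrak p$ is a Poisson random measure with intensity $ds\,\lambda(dx)$ and $\Xi$ is predictable. Moreover $|\Xi(s,x)|\le\bar\Xi(x)\le L$ for a deterministic $\bar\Xi$ with $\int\bar\Xi^h\,d\lambda\le L$.
\end{itemize}
\end{itemize}
\end{assumption}

Condition (b2) is the localized form of Assumption 1(c) of \cite{K16}, with the same index $h$. Condition (a) holds with $\alpha=1/2$ if $c$ is an It\^o semimartingale with bounded characteristics. Known noise variances that differ across assets are reduced to Assumption 2 by rescaling the coordinates. The power law for $\eta$ in \eqref{model} is assumed only in statements that mention $q$.

Let $c_i=n\int_{(i-1)/n}^{i/n}c(s)\,ds$ and $\mu_i=\sqrt n(J_{i/n}-J_{(i-1)/n})$. Given $\theta$, the normalized returns are
\begin{equation}\label{returns}
y_i=\sqrt n(Y_i-Y_{i-1})=\mu_i+c_i^{1/2}z_i+\sqrt\eta\,(v_i-v_{i-1}),
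\end{equation}
where $v_0=0$ and the $z_i$ are i.i.d.\ $N(0,I_d)$. Denote their joint law by $P_\theta^\eta$, so that $P^0_\theta$ is the noise-free law. The noise adds $\eta A\otimes I_d$ to the covariance matrix. Here $A$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and entries $-1$ next to the diagonal.

\section{The Effects of Small Noise on Raw and Filtered Prices}

\subsection{Raw Prices}

We begin with an elementary benchmark.

\begin{proposition}\label{P:raw}
Under Assumptions 1 and 2, $\|\Law(\theta,\mathbf Y)-\Law(\theta,\mathbf X)\|_\TV\le K\eta\sqrt n$, where $K$ depends only on $d$ and $\lc$.
\end{proposition}

In this setting $q>1/2$ can therefore be replaced by $q>1/4$. For raw prices this is sharp. Take $d=1$, $J=0$ and $c$ constant. Two standard normal variables with correlation $r$ have an absolute product with mean $\frac2\pi(\sqrt{1-r^2}+r\arcsin r)\ge\frac2\pi$. Hence $\mathrm{BPV}=n^{-1}\sum_{i<n}|y_iy_{i+1}|$ has mean at least $\frac2\pi(c+2\eta)-O(1/n)$, while its variance is $O(1/n)$. Its centered central limit theorem thus fails for $0\le q\le1/4$.

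\subsection{Filtered Prices}

For $c\in\mathcal C$ let $s(c)=\frac12\{c+2\eta I+(c^2+4\eta c)^{1/2}\}$. This matrix satisfies
\begin{equation}\label{fixed}
s(c)=c+2\eta I-\eta^2s(c)^{-1},\qquad c+\eta I\le s(c)\le c+2\eta I.
\end{equation}
Let $\psi:\mathbb R^d\to\mathbb R^d$ clip each coordinate to $[-\tau,\tau]$, where $\tau=6\sqrt{(\uc+2)\log n}$. The filter is given by $\widehat X_0=0$ and
\begin{equation}\label{filter}
\widehat X_i=Y_i-\frac{\eta}{\sqrt n}\,s(\widehat c_i)^{-1}\,\psi\big(\sqrt n\,(Y_i-\widehat X_{i-1})\big),\qquad i=1,\dots,n.
\end{equation}
The idea is as follows. If $c$ is a known constant and $J=0$, the steady-state Kalman estimate of the price is itself a Gaussian random walk with the correct variance. Ignorance of $c$ and $J$ spoils this, but each resulting error is multiplied by $\eta$.

It remains to define the spot estimator $\widehat c_i$. Let $U$ be the set of vectors in $\{0,1,2\}^d$ whose entries sum to $2$, and put
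\[
\phi(y)=(\cos u^\top y)_{u\in U},\qquad \omega(c)=\big(e^{-u^\top cu/2-\eta|u|^2}\big)_{u\in U}.
\]
For $1\le k\le n$, let $\bar\phi_{i,k}$ be the average of $\phi(y_j)$ over $\max(2,i-k-1)\le j\le i-2$, with $\bar\phi_{i,k}=0$ for $i\le3$. Set $\widehat\phi_i=\sum_kw_{i,k}\bar\phi_{i,k}$, where $\sum_kw_{i,k}=1$ and
\[
w_{i,k}\propto\exp\Big(-\frac1{8|U|}\sum_{j<i,\ i-j\text{ even}}|\phi(y_j)-\bar\phi_{j,k}|^2\Big).
\]
Finally, $\widehat c_i$ is a measurable minimizer of $|\omega(c)-\widehat\phi_i|$ over $c\in\mathcal C$. The output $\widehat{\mathbf X}=(\widehat X_i)_{i=1}^n$ is computed on-line and without randomization. Apart from the data it uses only $n,\eta,\lc$ and $\uc$.

\begin{theorem}\label{T:filter}
Under Assumptions 1, 2 and 3, for all $n\ge2$ and $\eta>0$,
\[
\|\Law(\theta,\widehat{\mathbf X})-\Law(\theta,\mathbf X)\|_\TV\le K\eta\sqrt{D_n},
\]
where $K$ depends only on $d,\lc,\uc,L,\alpha$ and $h$.
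\end{theorem}

\begin{corollary}\label{C:transfer}
Let Assumptions 1, 2 and 3 hold with $q>q^*$. Then $\|\Law(S_n(\theta,\widehat{\mathbf X}))-\Law(S_n(\theta,\mathbf X))\|_\TV\to0$ for any sequence of measurable maps $S_n$.
\end{corollary}

Integrated volatility, jump functionals and the presence of co-jumps are all functions of $\theta$. So whenever a noise-free central limit theorem for BPV or realized volatility holds, it holds for the filtered prices with the same centering and variance. Likewise, the tests of \cite{JT09} keep their asymptotic size and power with their original critical values.

\section{Lower Bound under Small Noise}

Let $\Theta=\Theta(\alpha,h,L)$ be the set of deterministic $\theta$ satisfying Assumption 1 and Assumption 3(a), (b1). Define
\[
\delta_n=\inf_T\sup_{\theta\in\Theta}\|TP^\eta_\theta-P^0_\theta\|_\TV,
\]
where $T$ runs over all Markov kernels. Noise of known variance can always be added to $\mathbf X$, so $\delta_n$ is the Le Cam distance between the two experiments.

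\begin{theorem}\label{T:lower}
Let Assumption 2 hold, and let $\alpha\in(0,1]$ and $h\in(0,2)$. There are $K$ and $n_0$, depending only on $d,\lc,\uc,L,\alpha$ and $h$, such that for all $n\ge n_0$ and all $\eta>0$,
\[
K^{-1}\big(1\wedge\eta\sqrt{D_n}\big)\le\delta_n\le K\big(1\wedge\eta\sqrt{D_n}\big).
\]
If $\eta\sqrt{D_n}\to\infty$, then $\delta_n\to1$.
\end{theorem}

The two experiments are therefore asymptotically equivalent if and only if $q>q^*$, and the filter \eqref{filter} is optimal up to a constant factor. At $q=q^*$ the distance stays bounded away from zero. It tends to one there if $h/8\ge1/(8\alpha+4)$, because of the logarithm in $D_n$.

The proof follows the information density between the parameter and the data as noise is added. Under suitable priors its mean falls by an amount of order $\eta D_n$, while its fluctuations are of order $\sqrt{D_n}$. No processing of the data can undo this fall.

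\section{Leverage and Unknown Noise Variance}

In this section $d=1$.

\subsection{Leverage}

Let $Z$ be a Brownian motion independent of $W$, and let $|\rho|<1$. Let $f$ be a $C^1$ function with $\lc\le f\le\uc$ and $0<f'\le L$. Consider the single model
\begin{equation}\label{SV}
X_t=\int_0^t\sqrt{f(Z_s)}\,\big(\rho\,dZ_s+\sqrt{1-\rho^2}\,dW_s\big),
\end{equation}
observed as in \eqref{model} with i.i.d.\ standard normal noise independent of $(Z,W)$. The volatility path $f(Z)$ and the path $Z$ determine each other. Put
\[
\delta_n(\rho)=\inf_T\|\Law(Z,\mathbf X')-\Law(Z,\mathbf X)\|_\TV,
\]
where $\mathbf X'$ is obtained by applying the kernel $T$ to $\mathbf Y$. The kernel may depend on $f$, $\rho$ and $\eta$.

\begin{theorem}\label{T:lev}
Fix $f$ and $\rho$. For all large $n$, uniformly in $\eta>0$,
\[
\delta_n(\rho)\asymp
\begin{cases}
1\wedge\eta\,n^{1/4},&\rho=0,\\
1\wedge\eta\,n^{1/2},&0<|\rho|<1.
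\end{cases}
\]
In each case $\delta_n(\rho)\to1$ if the second term of the minimum tends to infinity.
\end{theorem}

The threshold thus moves from $1/8$ to $1/4$ as soon as $\rho\ne0$. With leverage, every return carries information on the corresponding increment of the volatility. For the joint law, no filter then improves on the order attained by the raw prices.

\subsection{Unknown Noise Variance}

Let $J=0$ and let $c\in[\lc,\uc]$ be constant. Suppose that the true noise level $\eta'$ is only known to lie in $[\eta,2\eta]$, and put
\[
\delta_n'=\inf_T\ \sup_{c\in[\lc,\uc],\ \eta'\in[\eta,2\eta]}\|TP_c^{\eta'}-P_c^0\|_\TV.
\]

\begin{proposition}\label{P:unknown}
For all large $n$, uniformly in $\eta>0$, we have $\delta_n'\asymp1\wedge\eta\sqrt n$.
\end{proposition}

The threshold is again $1/4$. The cause is a known effect: allowing for noise of unknown size triples the asymptotic variance of the maximum likelihood estimator of $c$, even when the noise is absent \citep{AMZ05}.

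\section{Concluding Remarks}

For Gaussian noise of known variance and no leverage, the condition $q>1/2$ can be lowered to $q>q^*$ for all procedures at once, and no further. The threshold is governed by the effective number $D_n$ of volatility and jump parameters.

Our lower bounds concern the experiment as a whole. A particular statistic may be insensitive to the noise, or correctable, for smaller $q$. Theorem \ref{T:lev} concerns the joint law of prices and volatility, and we do not know the threshold for the law of the prices alone under leverage. We have not studied non-Gaussian noise or the finite-sample performance of the filter.

\appendix
\section{Proofs}

The letters $K$ and $\kappa$ denote positive constants which may vary from one occurrence to the next and never depend on $n$ or $\eta$. If $\Sigma,\Sigma'\ge c_*I$, the two Kullback--Leibler divergences between $N(m,\Sigma)$ and $N(m',\Sigma')$ sum to
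\[
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2+\tfrac12(m-m')^\top(\Sigma^{-1}+\Sigma'^{-1})(m-m').
\]
Pinsker's inequality therefore gives
\begin{equation}\label{gauss}
\|N(m,\Sigma)-N(m',\Sigma')\|_\TV^2\le\frac{\|\Sigma-\Sigma'\|_F^2}{8c_*^2}+\frac{|m-m'|^2}{4c_*}.
\end{equation}
We also use that the distance between two joint laws with the same first marginal is the mean distance between the conditional laws.

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Proposition \ref{P:raw}]
Condition on $\theta$ and apply \eqref{gauss} with $\|A\otimes I_d\|_F^2\le6nd$.
\end{proof}

\begin{lemma}\label{L:spot}
Under Assumptions 1, 2 and 3 with $\eta\le1$,
\[
E\sum_i(|\mu_i|^2\wedge\log n)\le KD_n,\qquad E\sum_i\|\widehat c_i-c_i\|^2\le KD_n.
\]
\end{lemma}

\begin{proof}
The drift contributes at most $K$ to the first sum. Under (b1), use $x^2\wedge\log n\le x^h(\log n)^{1-h/2}$ for $x\ge0$. Under (b2), let $a=\sqrt{(\log n)/n}$. A given sampling interval contains an atom of $\mathfrak p$ with $\bar\Xi>a$ with probability at most $La^{-h}/n$. Outside this event, the increment of $J'$ is the sum of two terms. One is the compensated sum of the remaining jumps, with second moment at most $La^{2-h}/n$. The other is bounded by $n^{-1}\int_{\bar\Xi>a}\bar\Xi\,d\lambda\le Ka^{-h/2}/n$, by the Cauchy--Schwarz inequality. The first expectation is thus at most $K(1+a^{-h}\log n+na^{2-h}+a^{-h})\le KD_n$.

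For the second bound, write $E_\theta$ for the expectation given $\theta$ and put $\phi_i^*=E_\theta\phi(y_i)$. For $i\ge2$ we have $E_\theta\cos u^\top y_i=\omega(c_i)_u\cos u^\top\mu_i$, so that
\begin{equation}\label{cosbias}
|\phi_i^*-\omega(c_i)|\le K(|\mu_i|\wedge1).
\end{equation}
For $p\in[-1,1]^U$, the map $x\mapsto\exp(-|x-p|^2/(8|U|))$ is concave on $[-1,1]^U$. Hence
\[
\sum_kw_{i,k}\,e^{-|\phi(y_i)-\bar\phi_{i,k}|^2/(8|U|)}\le e^{-|\phi(y_i)-\widehat\phi_i|^2/(8|U|)}.
\]
The left sides telescope when multiplied over the indices $i$ of one parity. Adding the results for the two parities gives, for every $k$,
\[
\sum_i|\phi(y_i)-\widehat\phi_i|^2\le\sum_i|\phi(y_i)-\bar\phi_{i,k}|^2+16|U|\log n.
\]
Both $\widehat\phi_i$ and $\bar\phi_{i,k}$ are functions of $y_1,\dots,y_{i-2}$, which are independent of $y_i$ given $\theta$. The variance of $\phi(y_i)$ therefore cancels on taking expectations, and
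\[
\sum_iE_\theta|\widehat\phi_i-\phi_i^*|^2\le\sum_iE_\theta|\bar\phi_{i,k}-\phi_i^*|^2+K\log n.
\]
For $i\ge4$, $\bar\phi_{i,k}$ averages $k\wedge(i-3)$ bounded $1$-dependent terms. The variances thus sum to at most $K(n/k+\log n)$. By \eqref{cosbias}, the bias of $\bar\phi_{i,k}$ is at most $K$ times the window average of
\[
\|c_j-c_i\|+(|\mu_j|\wedge1)+(|\mu_i|\wedge1).
\]
The squared averages of $|\mu_j|\wedge1$ sum over $i$ to at most $K\sum_j(|\mu_j|^2\wedge1)$. This follows from Jensen's inequality for $i\ge k+3$ and from Hardy's inequality for $i<k+3$. By Assumption 3(a), the terms $\|c_j-c_i\|$ contribute at most $Kn(k/n)^{2\alpha}$ in expectation. Choosing $k=\lceil n^{2\alpha/(2\alpha+1)}\rceil$ and using \eqref{cosbias} once more, we get $E\sum_i|\widehat\phi_i-\omega(c_i)|^2\le KD_n$.

Finally, the numbers $u^\top cu$, $u\in U$, determine $c$ linearly. So $\|\widehat c_i-c_i\|\le K|\omega(\widehat c_i)-\omega(c_i)|\le2K|\widehat\phi_i-\omega(c_i)|$.
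\end{proof}

\begin{lemma}\label{L:ramer}
Let $\xi\sim N(0,I_d)$ and let $g:\mathbb R^d\to\mathbb R^d$ be $\frac12$-Lipschitz. Then
\[
\KL\big(\Law(\xi+g(\xi))\,\big\|\,N(0,I_d)\big)\le\tfrac12E|g(\xi)|^2+d\,E\|\nabla g(\xi)\|^2.
\]
\end{lemma}

\begin{proof}
The map $x\mapsto x+g(x)$ is a bi-Lipschitz bijection. By a change of variables, the divergence equals $E[\xi^\top g+\frac12|g|^2-\log\det(I+\nabla g)]$. Gaussian integration by parts gives $E\xi^\top g=E\tr\nabla g$. For $\|M\|\le\frac12$ we have $|\tr M-\log\det(I+M)|\le d\sum_{j\ge2}\|M\|^j/j\le d\|M\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:filter}]
Since $D_n\ge1$, we may assume that $\eta\le\eta_0$ for a small constant $\eta_0=\eta_0(d,\lc,\uc)\le1$. We work conditionally on $\theta$ and put
\[
R=1+\sum_iE_\theta\|\widehat c_i-c_i\|^2+\sum_{i\ge2}\|c_i-c_{i-1}\|^2+\sum_i(|\mu_i|^2\wedge\log n).
\]
Lemma \ref{L:spot}, Assumption 3(a) and the inequality $1-2\alpha\le1/(2\alpha+1)$ give $ER\le KD_n$. It is thus enough to bound the conditional distance by $K\eta\sqrt R$.

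\medskip\noindent
(Step 1: innovations.) Let $s_1=c_1+\eta I$, $s_i=c_i+2\eta I-\eta^2s_{i-1}^{-1}$ and $\gamma_i=\eta s_i^{-1}$. Let $e_1=y_1-\mu_1$ and $e_i=y_i-\mu_i+\gamma_{i-1}e_{i-1}$. By induction, $c_i+\eta I\le s_i\le c_i+2\eta I$. By \eqref{returns}, consecutive returns have covariance $-\eta I$ and all other pairs are uncorrelated. A second induction then shows that the $e_i$ are independent $N(0,s_i)$ vectors. They generate the same filtration $(\mathcal G_i)$ as the $y_i$.

Put $\widehat s_i=s(\widehat c_i)$, $\widehat\gamma_i=\eta\widehat s_i^{-1}$ and $a_i=\|\widehat s_i-s_i\|$. These are $\mathcal G_{i-1}$-measurable, and $\|\widehat\gamma_i-\gamma_i\|\le K\eta a_i$. For $\eta\le\lc/2$, the map $s\mapsto\eta^2s^{-1}$ is $\frac12$-Lipschitz on $\{s\ge\lc I\}$. The recursion and \eqref{fixed} therefore give
\begin{align*}
\|s_i-s_{i-1}\|&\le\|c_i-c_{i-1}\|+\tfrac12\|s_{i-1}-s_{i-2}\|,&&i\ge3,\\
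a_i&\le\|\widehat c_i-c_i\|+\tfrac12\big(a_i+\|s_i-s_{i-1}\|\big),&&i\ge2.
\end{align*}
Hence
\begin{equation}\label{ai}
\sum_{i\ge2}\|s_i-s_{i-1}\|^2+\sum_iE_\theta a_i^2\le KR.
\end{equation}

\medskip\noindent
(Step 2: the filtering error.) Let $\widehat e_i=\sqrt n(Y_i-\widehat X_{i-1})$ and $\widehat x_i=\sqrt n(\widehat X_i-\widehat X_{i-1})$. Let $\beta_0=0$ and $\beta_i=\widehat\gamma_i\psi(\widehat e_i)-\gamma_ie_i$. By \eqref{filter},
\begin{equation}\label{decomp}
\widehat e_i=\mu_i+e_i+\beta_{i-1},\qquad \widehat x_i=\mu_i+(I-\gamma_i)e_i+\beta_{i-1}-\beta_i.
\end{equation}
The choice of $\tau$ gives $P_\theta(|e_i|_\infty\ge\tau/3)\le2dn^{-2}$, and so $E_\theta|\psi(e_i)-e_i|^2\le K/n$. Write
\[
\beta_i=\widehat\gamma_i\{\psi(\mu_i+e_i+\beta_{i-1})-\psi(e_i)\}+\widehat\gamma_i\{\psi(e_i)-e_i\}+(\widehat\gamma_i-\gamma_i)e_i.
\]
The first brace has norm at most $|\beta_{i-1}|+(|\mu_i|\wedge2\sqrt d\,\tau)$. Therefore
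\[
E_\theta|\beta_i|^2\le K\eta^2\big\{E_\theta|\beta_{i-1}|^2+(|\mu_i|^2\wedge\log n)+n^{-1}+E_\theta a_i^2\big\}.
\]
Sum over $i$ and take $\eta_0$ small enough to absorb the first term on the right. This proves the first of the bounds
\begin{equation}\label{beta}
\sum_iE_\theta|\beta_i|^2\le K\eta^2R,\qquad \sum_iP_\theta(|\widehat e_i|_\infty\ge\tau)\le KR.
\end{equation}
The second follows from $P_\theta(|\widehat e_i|_\infty\ge\tau)\le2dn^{-2}+1_{\{|\mu_i|\ge\tau/3\}}+9\tau^{-2}E_\theta|\beta_{i-1}|^2$.

\medskip\noindent
(Step 3: the law of the output.) Put $\xi_i=s_i^{-1/2}e_i$ and $Q_i=(I-\gamma_i)s_i^{1/2}$, so that $\|Q_i^{-1}\|\le K$. By \eqref{decomp},
\[
Q_i^{-1}(\widehat x_i-\mu_i)=\xi_i+g_i,\qquad g_i=Q_i^{-1}(\beta_{i-1}-\beta_i).
\]
Given $\mathcal G_{i-1}$, the vector $\xi_i$ is standard normal and $g_i$ is a Lipschitz function of it. Almost everywhere,
\[
\nabla g_i=-Q_i^{-1}\{\widehat\gamma_i\nabla\psi(\widehat e_i)-\gamma_i\}s_i^{1/2},\qquad
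\|\nabla g_i\|\le K\eta\big(a_i+1_{\{|\widehat e_i|_\infty\ge\tau\}}\big).
\]
As $a_i\le K$, this is at most $\frac12$ for small $\eta_0$. The vectors $\widehat x_1,\dots,\widehat x_{i-1}$ are $\mathcal G_{i-1}$-measurable. The chain rule and convexity of the divergence, with Lemma \ref{L:ramer}, \eqref{ai} and \eqref{beta}, yield
\[
\KL\Big(\Law(\widehat x_1,\dots,\widehat x_n\mid\theta)\,\Big\|\,\bigotimes_iN(\mu_i,Q_iQ_i^\top)\Big)\le K\sum_iE_\theta\big(|g_i|^2+\|\nabla g_i\|^2\big)\le K\eta^2R.
\]
Finally, $Q_iQ_i^\top=s_i-2\eta I+\eta^2s_i^{-1}$. This equals $c_i+\eta^2(s_i^{-1}-s_{i-1}^{-1})$ for $i\ge2$, and $c_1+O(\eta)$ for $i=1$. By \eqref{gauss} and \eqref{ai}, the product measure above is within $K\eta\sqrt R$ of $P^0_\theta$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:transfer}]
We have $\eta\sqrt{D_n}\to0$, and measurable maps do not increase total variation.
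\end{proof}

\subsection{Proofs for Section 4}

We first make three reductions. We may take $d=1$. Indeed, the other coordinates can be chosen as independent Brownian motions with known variance, and a kernel can simulate them. We may take $\eta\le1$, because a kernel can add noise. Finally, group the returns into the pairs $(2j-1,2j)$. Let $H$ be block diagonal with the block $\mathbf b\mathbf b^\top$, $\mathbf b=(1,-1)^\top$, on each pair, and with a last diagonal entry zero if $n$ is odd. The variables $v_i$ with odd $i<n$ contribute the covariance $\eta H$ to \eqref{returns}, and a kernel can add the other $v_i$ itself. So we may replace $A$ by $H$. Note that $0\le H\le2I$.

Let $\theta$ be uniform on a finite set which indexes mean vectors $\mu_\theta$ and diagonal matrices $C_\theta$ with entries in $[c_*,\uc]$, where $c_*>0$. For $0\le u\le1$ let $p_{\theta,u}$ be the density of $N(\mu_\theta,C_\theta+uH)$, and let $\bar p_u$ be its average over $\theta$. Put
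\[
\ell_u(\theta,y)=\log\frac{p_{\theta,u}(y)}{\bar p_u(y)},\qquad \Gamma_u=(\nabla\ell_u)^\top H\,\nabla\ell_u,
\]
with the gradient taken in $y$. In expectations involving $\ell_u$ or $\Gamma_u$, the vector $y$ has density $p_{\theta,u}$ given $\theta$.

\begin{lemma}\label{L:key}
Suppose that, for some $D\ge1$ and $\varepsilon\le\frac12$, and for all $u\in[0,1]$,
\begin{equation}\label{hyp}
E|\nabla\ell_u|^2\le K_0D,\qquad P(\Gamma_u<\kappa_0D)\le\varepsilon.
\end{equation}
Then for every $\eta\in(0,1]$ and every kernel $T$, the quantity $\delta=E\|Tp_{\theta,\eta}-p_{\theta,0}\|_\TV$ satisfies
\[
\delta\ge\kappa\,(1\wedge\eta\sqrt D)\qquad\text{and}\qquad\delta\ge1-2\varepsilon-\frac K{\eta^2D},
\]
where $\kappa$ and $K$ depend only on $K_0,\kappa_0$ and $\uc$.
\end{lemma}

\begin{proof}
(Step 1: a heat flow identity.) Both $p=p_{\theta,u}$ and $\bar p=\bar p_u$ solve $\partial_up=\frac12\mathcal Hp$, where $\mathcal H=\mathrm{div}(H\nabla)$. Let $G$ be a $C^2$ function with $G'$ and $G''$ bounded. Then
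\begin{align}
\frac d{du}E_\theta G(\ell_u)&=\frac12\int(G+G')(\ell_u)\,\mathcal Hp-\frac12\int e^{\ell_u}G'(\ell_u)\,\mathcal H\bar p\nonumber\\
&=-\frac12E_\theta\big[(G'+G'')(\ell_u)\,\Gamma_u\big].\label{bruijn}
\end{align}
The differentiation and the integration by parts are justified because the mixture is finite: $e^{\ell_u}$ is bounded, and $\ell_u$ and its derivatives grow polynomially in $y$. In particular, $k_u(\theta)=E_\theta\ell_u$ satisfies
\begin{equation}\label{kdrop}
k_0(\theta)-k_u(\theta)=\frac12\int_0^uE_\theta\Gamma_r\,dr.
\end{equation}
The Gaussian Poincar\'e inequality, applied given $\theta$, yields
\begin{equation}\label{poinc}
E(\ell_u-k_u)^2\le(\uc+2)E|\nabla\ell_u|^2\le KD.
\end{equation}

\medskip\noindent
(Step 2: data processing.) Given $\theta$, draw $x\sim p_{\theta,0}$, $y\sim p_{\theta,\eta}$ and $x'\sim T(y,\cdot)$. Then $\delta$ is the distance between $\Law(\theta,x)$ and $\Law(\theta,x')$. For a function $a=a(\theta)$, let
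\[
\mathcal S=\{(\theta,x):\ell_0(\theta,x)>a(\theta)\},\qquad\Psi(x)=\sum_\theta\pi(\theta)e^{a(\theta)}1_{\mathcal S}(\theta,x),
\]
where $\pi$ is the uniform prior. We have $0\le\Psi\le\sum_\theta\pi(\theta)e^{\ell_0}=1$. Reweighting the joint law by $e^{-\ell_\eta(\theta,y)}$ makes $\theta$ independent of $(y,x')$ and keeps both marginals. The same holds for $e^{-\ell_0(\theta,x)}$ and $x$. Hence
\begin{equation}\label{tilt}
E\Psi(x')=E\big[e^{a-\ell_\eta}1_{\mathcal S}(\theta,x')\big],\qquad E\Psi(x)=E\big[e^{a-\ell_0}1_{\mathcal S}(\theta,x)\big].
\end{equation}
The function $1_{\mathcal S}-\Psi$ takes values in $[-1,1]$. By \eqref{tilt}, its mean is $E(1-e^{a-\ell_0})_+$ at $(\theta,x)$, and at most $E(1-e^{a-\ell_\eta})_+$ at $(\theta,x')$. Thus
\begin{equation}\label{dpi}
2\delta\ge E(1-e^{a-\ell_0})_+-E(1-e^{a-\ell_\eta})_+.
\end{equation}

\medskip\noindent
(Step 3: the first bound.) Take $a=k_0+t$ in \eqref{dpi} and integrate over $t$ against the $N(0,D)$ density $\varphi_D$. The function $G(z)=\int(1-e^{t-z})_+\varphi_D(t)\,dt$ has bounded first and second derivatives, and $G'+G''=\varphi_D$. By \eqref{bruijn},
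\[
2\delta\ge EG(\ell_0-k_0)-EG(\ell_\eta-k_0)=\frac12\int_0^\eta E\big[\varphi_D(\ell_u-k_0)\,\Gamma_u\big]\,du.
\]
For $u\le D^{-1/2}$, \eqref{hyp}, \eqref{kdrop} and \eqref{poinc} give $E|\ell_u-k_0|\le K\sqrt D$. With probability at least $\frac14$ we then have both $|\ell_u-k_0|\le4K\sqrt D$ and $\Gamma_u\ge\kappa_0D$. So the integrand is at least $\kappa\sqrt D$ for such $u$, which proves the first bound.

\medskip\noindent
(Step 4: the second bound.) By Markov's inequality, $\eta^{-1}\int_0^\eta P_\theta(\Gamma_u<\kappa_0D)\,du\le\frac12$ outside a set of $\theta$ of probability at most $2\varepsilon$. For these $\theta$, \eqref{kdrop} gives $k_0-k_\eta\ge3t$, where $t=\kappa_0\eta D/12$. Take $a=k_0-t$. By \eqref{poinc}, $P((\theta,x)\notin\mathcal S)\le KD/t^2$. By \eqref{tilt}, $\Psi\le1$ and \eqref{poinc},
\[
P((\theta,x')\in\mathcal S)\le P(\ell_\eta>a-t)+e^{-t}\le2\varepsilon+KD/t^2+e^{-t}.
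\]
Since $e^{-t}\le1/t\le K/(\eta^2D)$, the second bound follows.
\end{proof}

In the priors below, a \emph{block} is a set of consecutive whole pairs. We take $\theta=(\theta_1,\dots,\theta_m)$ with independent uniform coordinates. The mean and covariance on block $j$ depend only on $\theta_j$, and outside the $m$ blocks they do not depend on $\theta$. Then $\ell_u$, $|\nabla\ell_u|^2$ and $\Gamma_u$ are sums of independent block terms, written $\ell_{u,j}$, $|\nabla\ell_{u,j}|^2$ and $\Gamma_{u,j}$. On a pair with $\Sigma=\mathrm{diag}(c',c'')+u\mathbf b\mathbf b^\top$ we have
\begin{equation}\label{pair}
\mathbf b^\top\Sigma^{-1}=\frac{(1/c',\,-1/c'')}{1+u/c'+u/c''}.
\end{equation}

\begin{lemma}\label{L:two}
Let each $\theta_j$ take two values. Let $\nu_j$ and $\Lambda_j$ be the differences between the two means and between the two covariances on block $j$, and put $\chi_j^2=|\nu_j|^2+\|\Lambda_j\|_F^2$. Assume that, in every pair, the two entries of $\nu_j$ have a nonpositive product. There is $\chi^*=\chi^*(c_*)>0$ with the following property. If $0<\chi_*\le\chi_j\le\chi^*$ for all $j$, then \eqref{hyp} holds with $D=m$ and $\varepsilon=K/m$. The constants depend only on $c_*,\uc$ and $\chi_*$.
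\end{lemma}

\begin{proof}
Fix a block and the true value of $\theta_j$. Let $p,p'$ be the block densities at noise level $u$ under the true and the other value, with covariances $\Sigma,\Sigma'$. Then
\[
\nabla\ell_{u,j}=\frac{p'}{p+p'}\,V,\qquad V=\nabla\log p-\nabla\log p'=\pm\Sigma'^{-1}\big(\Lambda_j\Sigma^{-1/2}z+\nu_j\big),
\]
where $z$ is standard normal. Thus $E|\nabla\ell_{u,j}|^2\le E|V|^2\le K\chi_j^2$.

Let $M=\Sigma'^{-1}H\Sigma'^{-1}$. By \eqref{pair}, $\nu^\top M\nu\ge\kappa|\nu|^2$ for every vector $\nu$ satisfying the sign condition, and this includes the coordinate vectors. Since $\Lambda_j$ is diagonal,
\[
EV^\top HV=\nu_j^\top M\nu_j+\tr(\Sigma^{-1}\Lambda_jM\Lambda_j)\ge\kappa\chi_j^2.
\]
As $V$ is Gaussian, $E(V^\top HV)^2\le3(EV^\top HV)^2$. By the Paley--Zygmund inequality, $V^\top HV\ge\kappa\chi_*^2/2$ with probability at least $1/12$. Also,
\[
P\Big(\frac{p'}{p+p'}<\frac13\Big)=\int_{\{p'<p/2\}}p\le2\|p-p'\|_\TV,
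\]
which is at most $1/24$ by \eqref{gauss} if $\chi^*$ is small. Hence $\Gamma_{u,j}\ge\kappa\chi_*^2/18$ with probability at least $1/24$. By Chebyshev's inequality, this happens for at least $m/48$ blocks with probability at least $1-K/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
The upper bound follows from Theorem \ref{T:filter}. For the other claims we give two priors on $\Theta$ which satisfy \eqref{hyp} with $\varepsilon\to0$, one for each term of $D_n$. Lemma \ref{L:key}, applied to the prior with the larger $D$, then completes the proof. In both priors there are $m$ consecutive blocks of $N=\lfloor n/(2m)\rfloor$ pairs. Block $j$ covers an open time interval $I_j$ of length $w=2N/n$.

\medskip\noindent
\textbf{Volatility.} Let $m=\lceil n^{1/(2\alpha+1)}\rceil$, $\theta_j\in\{0,1\}$, $J=0$ and
\[
c(t)=\lc+a\sum_j\theta_j\dist(t,I_j^c)^\alpha.
\]
The sum is the $\alpha$th power of the distance from $t$ to a closed set, so $c$ is $\alpha$-H\"older with constant $a$. We have $\nu_j=0$ and $\chi_j^2\asymp a^2Nw^{2\alpha}\asymp a^2$. For a small constant $a$, all these paths lie in $\Theta$ and Lemma \ref{L:two} applies with $D=m$.

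\medskip\noindent
\textbf{Jumps.} Let $c\equiv\lc$, $a^2=\frac12\lc(1-h/2)\log n$ and $m=\lfloor L(\sqrt n/a)^h\rfloor$. For large $n$ we have $N\ge n^{1-h/2}$, so $e^{a^2/\lc}\le\sqrt N$. Let $\theta_j$ be uniform on $\{1,\dots,N\}$. Let $J$ be the step function which, in block $j$, jumps by $(-1)^{j-1}a/\sqrt n$ in the middle of the first sampling interval of pair number $\theta_j$. This function switches $m$ times between two values. So it satisfies (b1), because $m(a/\sqrt n)^h\le L$.

On block $j$ the covariance $\Sigma$ is known and $\nabla\ell_{u,j}=\Sigma^{-1}(\mu_{\theta_j}-E[\mu_{\theta_j}\mid y])$. Hence $|\nabla\ell_{u,j}|\le2a/\lc$. Write $\pi(\cdot\mid y)$ for the posterior of $\theta_j$. Keeping only the pair $\theta_j$ and using \eqref{pair}, we get
\[
\Gamma_{u,j}\ge\frac{a^2}{(\lc+2)^2}\big(1-\pi(\theta_j\mid y)\big)^2.
\]
Let $L_k$ be the likelihood ratio of $\theta_j=k$ against $N(0,\Sigma)$, and let $E_0$ denote expectation under the latter law. Then $E_0L_k^2\le e^{a^2/\lc}$, and
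\[
E\pi(\theta_j\mid y)\le E\max_k\pi(k\mid y)=\frac1NE_0\max_kL_k\le\frac1N\Big(\sum_kE_0L_k^2\Big)^{1/2}\le N^{-1/4}.
\]
So $\Gamma_{u,j}\ge\kappa a^2$ with probability at least $\frac12$ for large $n$. By Chebyshev's inequality, \eqref{hyp} holds with $\varepsilon=K/m$ and $D=ma^2\asymp n^{h/2}(\log n)^{1-h/2}$.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Theorem \ref{T:lev}]
Model \eqref{SV} satisfies Assumption 1 with $c=(1-\rho^2)f(Z)$ and $J=\rho\int\sqrt{f(Z)}\,dZ$, once $\lc$ is replaced by $c_*=(1-\rho^2)\lc$. The upper bound for $\rho\ne0$ is Proposition \ref{P:raw}. For $\rho=0$ it is Theorem \ref{T:filter} with $\alpha=h=1/2$.

For the lower bounds we use the reductions of Section A.2. Split the returns into $\lfloor n/(2N)\rfloor$ blocks of $N$ pairs, with $N=\lfloor\sqrt n\rfloor$ if $\rho=0$ and $N=1$ otherwise. Let $I_j$ be the corresponding time intervals, of length $w=2N/n$, and put $S_j(t)=w^{-1/2}\dist(t,I_j^c)$. The derivatives $S_j'$ are orthonormal in $L^2[0,1]$. Hence
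\[
Z=\widetilde Z+\sum_j\xi_jS_j,\qquad \xi_j=\int S_j'\,dZ,
\]
where the $\xi_j$ are i.i.d.\ $N(0,1)$ and independent of $\widetilde Z$. Also $\sup|\widetilde Z|\le3\sup|Z|$.

Fix a small constant $\xi_*>0$, and call block $j$ \emph{selected} if $\xi_*\le|\xi_j|\le2\xi_*$. With probability tending to one, the number $m$ of selected blocks is at least $\kappa n/N$. Condition on $\widetilde Z$, on all $|\xi_j|$, and on the signs of the $\xi_j$ in the unselected blocks. The signs $\theta_j$ in the selected blocks are then independent and uniform. If $F'=\sqrt f$, It\^o's formula gives
\[
\mu_i=\rho\sqrt n\Big\{F(Z_{i/n})-F(Z_{(i-1)/n})-\frac12\int_{(i-1)/n}^{i/n}F''(Z_s)\,ds\Big\}.
\]
So $\theta_j$ affects the means and variances in block $j$ only. We check the hypotheses of Lemma \ref{L:two} on the selected blocks.

\medskip\noindent
\textbf{The case $\rho=0$.} Here $\nu_j=0$. The entries of $\Lambda_j$ are the averages of
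\[
f(\widetilde Z+|\xi_j|S_j)-f(\widetilde Z-|\xi_j|S_j)
\]
over the sampling intervals. The squares of the corresponding averages of $S_j$ have a sum of order $Nw\asymp1$. Since $f'\le L$, we get $\chi_j\le\chi^*$ for small $\xi_*$. On the event $\{\sup|\widetilde Z|\le M\}$ we also get $\chi_j\ge\chi_*(M)>0$, because $f'$ is bounded below on compact sets.

\medskip\noindent
\textbf{The case $\rho\ne0$.} Changing $\theta_j$ moves $Z$ by $|\xi_j|\sqrt{2/n}$ at the midpoint of $I_j$, and leaves it unchanged at the endpoints. Since $f'$ and $F''$ are bounded, uniformly over the selected blocks,
\[
\|\Lambda_j\|_F=O(n^{-1/2}),\qquad\nu_j=(r_j,-r_j)^\top+O(n^{-1/2}),\qquad\sqrt{2\lc}\le\frac{|r_j|}{|\rho\,\xi_j|}\le\sqrt{2\uc}.
\]
For small $\xi_*$ and large $n$, the sign condition holds and $\chi_*\le\chi_j\le\chi^*$ for a constant $\chi_*>0$.

\medskip
In both cases, consider the event $\{m\ge\kappa n/N,\ \sup|\widetilde Z|\le M\}$. On it, Lemmas \ref{L:key} and \ref{L:two} bound the conditional mean error of any kernel from below by $\kappa_M(1\wedge\eta\sqrt{n/N})$, and also by $1-K_MN/(\eta^2n)$. The probability of this event is at least $P(3\sup|Z|\le M)-o(1)$. A fixed large $M$ gives the stated order. Letting $n\to\infty$ and then $M\to\infty$ gives the convergence to one.
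\end{proof}

\begin{proof}[Proof of Proposition \ref{P:unknown}]
The upper bound follows from Proposition \ref{P:raw}. For the lower bound let $t=a(\eta\wedge n^{-1/2})$, with a small constant $a$. Compare the parameters $(c,\eta')=(\lc+t,\eta)$ and $(c,\eta')=(\lc,\eta+t/3)$. The covariance matrices of the noisy returns differ by $t(I-A/3)$, and $\|I-A/3\|_F^2=(3n+1)/9$. By \eqref{gauss}, the two noisy laws are within $0.21\,t\sqrt n/\lc$ of each other for large $n$.

Let $V_n$ be chi-squared with $n$ degrees of freedom. The event that the squared returns sum to at most $n\lc$ shows that the two noise-free laws are at distance at least
\[
P\Big(\frac{n\lc}{\lc+t}<V_n\le n\Big).
\]
This interval has length $nt/(\lc+t)\le a\sqrt n/\lc$. By the local limit theorem, the density of $V_n$ on it is at least $(4\pi n)^{-1/2}(e^{-a^2/(4\lc^2)}-o(1))$. Since $(4\pi)^{-1/2}>0.28$, the probability is at least $0.27\,t\sqrt n/\lc$ for small $a$ and large $n$. Kernels do not increase total variation, so the triangle inequality gives $2\delta_n'\ge0.06\,t\sqrt n/\lc$.
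\end{proof}

\begin{thebibliography}{99}

\bibitem[A\"it-Sahalia et al.(2005)]{AMZ05}
A\"it-Sahalia, Y., Mykland, P. A. and Zhang, L. (2005). How often to sample a continuous-time process in the presence of market microstructure noise. \emph{Rev. Financ. Stud.} 18, 351--416.

\bibitem[Axelrod et al.(2022)]{AGHSV22}
Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

\bibitem[Barndorff-Nielsen and Shephard(2004)]{BS04}
Barndorff-Nielsen, O. E. and Shephard, N. (2004). Power and bipower variation with stochastic volatility and jumps. \emph{J. Financ. Econom.} 2, 1--37.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Gloter and Jacod(2001)]{GJ01}
Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

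\bibitem[Jacod and Todorov(2009)]{JT09}
Jacod, J. and Todorov, V. (2009). Testing for common arrivals of jumps for discretely observed multidimensional processes. \emph{Ann. Statist.} 37, 1792--1838.

\bibitem[Kurisu(2016)]{K16}
Kurisu, D. (2016). Power variations and testing for co-jumps: the small noise approach. arXiv:1605.02621.

\bibitem[Le Cam(1974)]{LC74}
Le Cam, L. (1974). On the information contained in additional observations. \emph{Ann. Statist.} 2, 630--649.

\bibitem[Low and Zhou(2007)]{LZ07}
Low, M. G. and Zhou, H. H. (2007). A complement to Le Cam's theorem. \emph{Ann. Statist.} 35, 1146--1165.

\bibitem[Mammen(1986)]{M86}
Mammen, E. (1986). The statistical information contained in additional observations. \emph{Ann. Statist.} 14, 665--678.

\bibitem[Masreliez and Martin(1977)]{MM77}
Masreliez, C. J. and Martin, R. D. (1977). Robust Bayesian estimation for the linear model and robustifying the Kalman filter. \emph{IEEE Trans. Automat. Control} 22, 361--371.

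\bibitem[Muth(1960)]{Mu60}
Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. \emph{J. Amer. Statist. Assoc.} 55, 299--306.

\bibitem[Ramer(1974)]{Ra74}
Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15, 166--187.

\bibitem[Ray and Schmidt-Hieber(2018)]{RS18}
Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1, 101--170.

\bibitem[Rei\ss(2011)]{R11}
Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 772--802.

\bibitem[Stam(1959)]{S59}
Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem[Todorov and Tauchen(2012)]{TT12}
Todorov, V. and Tauchen, G. (2012). The realized Laplace transform of volatility. \emph{Econometrica} 80, 1105--1127.

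\bibitem[Verd\'u and Han(1994)]{VH94}
Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40, 1147--1157.

\bibitem[Zhang et al.(2005)]{ZMA05}
Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100, 1394--1411.

\end{thebibliography}

\end{document}
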